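# A short analysis of CBP for finite stochastic partial monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short, self-contained proofs of the two regret theorems of Bartók, Zolghadr and Szepesvári (2012) for their algorithm CBP: the individual bound for globally observable games, and the $O(\sqrt{T\log T})$ bound against opponents who avoid the hard parts of the game. The algorithm, its parameters and the hypotheses are unchanged. A single inequality between confidence radii replaces the four-way case analysis, and each theorem then follows by counting plays, as for UCB. We also repair a concentration estimate. The repair leaves both theorems valid for every confidence parameter $\alpha>1$, but the logarithmic bound announced as a corollary can fail when $\alpha$ is close to $1$.

## 1. Introduction

A finite partial-monitoring game $G=(L,H)$ consists of a known loss matrix $L\in\mathbb R^{N\times M}$ and a known feedback matrix $H\in\Sigma^{N\times M}$. In round $t$ the learner picks an action $I_t\in\{1,\dots,N\}$. An outcome $J_t$ is drawn, independently of the past and of $I_t$, from an unknown *opponent strategy* $p^*$ in the simplex $\Delta_M$. The learner pays $L[I_t,J_t]$ but sees only $H[I_t,J_t]$.

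Let $\ell_k$ be the $k$th row of $L$, written as a column. The *gap* of action $k$ and the *expected regret* are
$$\delta_k=\ell_k^\top p^*-\min_i\ell_i^\top p^*,\qquad \mathbb E[R_T]=\mathbb E\sum_{t=1}^T\delta_{I_t}.$$

In some games, the only way to compare two good actions is to play a bad one. CBP rations such plays. Its regret is $\widetilde O(T^{2/3})$ in general, and it drops to $\widetilde O(\sqrt T)$ when the opponent stays away from the strategies that make these comparisons delicate. This paper gives a brief proof of both facts.

### 1.1. Related work

Bartók, Pál and Szepesvári (2011) classified stochastic games by minimax regret. CBP and the two theorems proved here are due to Bartók et al. (2012); see also Bartók (2012) and Bartók et al. (2014). Their proof sorts rounds into four classes, according to whether the action played is plausibly optimal and whether an unrationed CBP would have played it too. The proof of their second theorem goes through these classes again. Heuillet et al. (2024) follow the structure of the original analysis for a randomized variant. Later work, such as Komiyama et al. (2015), Kirschner et al. (2020) and Lattimore & Szepesvári (2020), obtains related rates with other algorithms and does not give these bounds for CBP.

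Several of our ingredients are borrowed.

- Adding confidence widths along a path of neighboring actions, and confining nearly optimal actions to a point-local game, come from Bartók et al. (2011; 2012).
- Paths along which the loss decreases also appear in Lattimore & Szepesvári (2019).
- Fact (b) below is Lemma 11 of Bartók et al. (2014).
- The peeling argument in Lemma 1 follows Garivier & Cappé (2011), and the counting of plays follows Auer et al. (2002).

We prove each of these in the form we need. The only external results used are Hoeffding's maximal inequality and the description of a polytope by its facets.

### 1.2. Contributions

The simplification rests on inequality (4): *every confidence radius that still matters is at most the radius of the action played, or at most a deterministic threshold.* This removes the unrationed algorithm and the four classes from the analysis. Theorem 1 follows in one paragraph.

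For Theorem 2, we note that a play count never exceeds the current time. So once the chosen action has been played a large multiple of $\log T$ times, its radius and the threshold are both small. CBP then satisfies the same inequality as UCB.

The geometric step, Lemma 2, needs no general-position argument. It covers duplicate actions, degenerate actions and opponents on cell boundaries.

## 2. Definitions and notations

The terminology is that of Bartók et al. (2012). Logarithms are natural, and $\Lambda=\max L-\min L$ bounds every gap.

**Definition 1** (Cells and neighbors). The *cell* $\mathcal C_i$ is the set of $p\in\Delta_M$ at which $i$ minimizes $\ell_i^\top p$. Action $i$ is *Pareto-optimal*, written $i\in\mathcal P$, if $\dim\mathcal C_i=M-1$.[^1] Two such actions are *neighbors*, written $\{i,j\}\in\mathcal N$, if $\dim(\mathcal C_i\cap\mathcal C_j)=M-2$. For neighbors, let $N^+_{i,j}=\{k:\mathcal C_i\cap\mathcal C_j\subseteq\mathcal C_k\}$.

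[^1]: Equivalently, $\mathcal C_i$ is maximal under inclusion, which is the original definition. Indeed, a full-dimensional $\mathcal C_i$ lies in $\mathcal C_j$ only if $\ell_i=\ell_j$. Conversely, a nonempty cell lies in any full-dimensional cell that meets its relative interior, and one exists by (a).

We use two standard facts.

**(a)** *The cells of $\mathcal P$ cover $\Delta_M$. For $i\in\mathcal P$,*
$$\mathcal C_i=\{p\in\Delta_M:(\ell_i-\ell_j)^\top p\le0\text{ for all neighbors }j\text{ of }i\}.$$

Cells are closed and the lower-dimensional ones are nowhere dense, which gives the covering. So the inequalities with $j\in\mathcal P$ cut $\mathcal C_i$ out of $\Delta_M$. A full-dimensional polytope needs only its facet-defining inequalities, and the face defined by $j$ is $\mathcal C_i\cap\mathcal C_j$.

**(b)** *If $k\in N^+_{i,j}$, then $\ell_k$ is a convex combination of $\ell_i$ and $\ell_j$. Hence $\delta_k\le\max(\delta_i,\delta_j)$.*

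Both $\ell_k-\ell_i$ and $\ell_j-\ell_i\ne0$ are orthogonal to $\mathcal C_i\cap\mathcal C_j$, which spans a hyperplane of $\mathbb R^M$. Thus $\ell_k=(1-\lambda)\ell_i+\lambda\ell_j$. If $\lambda<0$, then $k$ would beat $i$ on $\mathcal C_i\setminus\mathcal C_j$. If $\lambda>1$, it would beat $j$ on $\mathcal C_j\setminus\mathcal C_i$.

**Definition 2** (Observers). The *signal matrix* $S_k$ has one row for each symbol in row $k$ of $H$, namely the indicator of the outcomes producing that symbol. Playing $k$ in round $t$ reveals the unit vector $S_ke_{J_t}$. For $\{i,j\}\in\mathcal N$, an *observer set* $V_{i,j}=V_{j,i}\supseteq N^+_{i,j}$ and *observer vectors* $v_{i,j,k}=-v_{j,i,k}$ satisfy
$$\ell_i-\ell_j=\sum_{k\in V_{i,j}}S_k^\top v_{i,j,k}.$$
The pair is *locally observable*, written $\{i,j\}\in\mathcal L$, if $V_{i,j}=N^+_{i,j}$ is possible, and that choice is then required. The game is locally observable if $\mathcal L=\mathcal N$.

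As in the original paper, all games are *globally observable*: every $\ell_i-\ell_j$ lies in the span of the rows of the signal matrices. Observers therefore exist. We fix any choice of them and regard it as part of the game. Put
$$\mathcal V=\bigcup_{\{i,j\}\in\mathcal N}V_{i,j},\qquad N^+=\bigcup_{\{i,j\}\in\mathcal N}N^+_{i,j},\qquad K=\sum_{\{i,j\}\in\mathcal N}|V_{i,j}|.$$
Let $W_k=\max\{\|v_{i,j,k}\|_\infty:k\in V_{i,j}\}$, with $W_k=0$ for $k\notin\mathcal V$, and let $W=\max_kW_k$.

**Definition 3** (Path weights). The *weight* of a simple path in the graph $(\mathcal P,\mathcal N)$ is the sum of $|V_{i,j}|$ over its edges. Let $d$ be the largest such weight.

## 3. The algorithm

Fix $\alpha>1$ and let $f(t)=\alpha^{1/3}t^{2/3}\log^{1/3}t$. At the start of a round, $n_k$ is the number of earlier plays of $k$, and $\nu_k$ is the sum of the vectors they revealed.

**Algorithm 1** (CBP, with the tuning of Bartók et al., 2012). Play each action once. Then, in each round $t>N$:

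1. For each $\{i,j\}\in\mathcal N$, compute
$$\tilde\delta_{i,j}=\sum_{k\in V_{i,j}}v_{i,j,k}^\top\frac{\nu_k}{n_k},\qquad c_{i,j}=\sum_{k\in V_{i,j}}\|v_{i,j,k}\|_\infty\sqrt{\frac{\alpha\log t}{n_k}}.$$
Call the pair *decided* if $|\tilde\delta_{i,j}|\ge c_{i,j}$.
2. Let $\mathcal D(t)$ be the convex set of $p\in\Delta_M$ such that $\tilde\delta_{i,j}\,(\ell_i-\ell_j)^\top p>0$ for all decided pairs.
3. Let $\mathcal P(t)$ contain the $i\in\mathcal P$ for which $\mathcal C_i$ meets $\mathcal D(t)$. Let $\mathcal N(t)$ contain the $\{i,j\}\in\mathcal N$ for which $\mathcal C_i\cap\mathcal C_j$ meets $\mathcal D(t)$.
4. Form the *candidates*, the *observers* and the *rarely played* actions:
$$\mathcal A(t)=\mathcal P(t)\cup\bigcup_{\{i,j\}\in\mathcal N(t)}N^+_{i,j},\qquad \mathcal V(t)=\bigcup_{\{i,j\}\in\mathcal N(t)}V_{i,j},\qquad \mathcal R(t)=\{k:n_k\le W_k^{2/3}f(t)\}.$$
5. Play an action maximizing $W_k^2/n_k$ over $\mathcal S(t)=\mathcal A(t)\cup(\mathcal V(t)\cap\mathcal R(t))$.

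Ties are broken arbitrarily, and any action may be played if $\mathcal S(t)$ is empty.

If $\mathcal N=\emptyset$, then by (a) every action played after round $N$ is optimal. We therefore assume $\mathcal N\neq\emptyset$, so that $N\ge2$ and $d,W>0$.

## 4. Analysis of the algorithm

Call a round $t>N$ *good* if $|\tilde\delta_{i,j}-(\delta_i-\delta_j)|<c_{i,j}$ for all $\{i,j\}\in\mathcal N$, and *bad* otherwise. Let $B_T$ be the expected number of bad rounds up to time $T$. We begin with the individual bound.

**Theorem 1.** *For every globally observable game, every $p^*$, every $\alpha>1$ and every $T$, CBP satisfies*
$$\mathbb E[R_T]\le\Lambda B_T+\sum_k\delta_k+\sum_{k:\delta_k>0}\max\left\{4W_k^2\frac{d^2}{\delta_k}\alpha\log T,\ \delta_kW_k^{2/3}f(T)\right\}+3dW^{2/3}f(T).\tag{1}$$
*Consequently, for a constant $\bar d$ depending only on the game,*
$$\mathbb E[R_T]\le\sum_k\delta_k+\sum_{k:\delta_k>0}4W_k^2\frac{\bar d^{\,2}}{\delta_k}\alpha\log T+\sum_{k\in\mathcal V\setminus N^+}\delta_kW_k^{2/3}f(T)+2\bar d\,W^{2/3}f(T).\tag{2}$$

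This implies Theorem 1 of Bartók et al. (2012). With their game-dependent constants $d_1,\dots,d_N$ set to $\bar d$, their bound is the right side of (2) plus two nonnegative terms, namely $2K(1+\frac1{2\alpha-2})$ and a sum of minima.

The proof uses two lemmas. The first shows that bad rounds are rare.

**Lemma 1.** *We have $B_T\le90Kf(T)$. Moreover, uniformly in $p^*$, $B_T=O(\sqrt T)$ for each $\alpha>1$, and $B_T=O(1)$ for each $\alpha>2$.*

*Proof.* The law of the play is unchanged if each action $k$ has its own i.i.d. sequence of observations $Y_{k,1},Y_{k,2},\dots$, revealed one per play. For a nonzero $v=v_{i,j,k}$, put
$$Z_n=\sum_{s\le n}v^\top(Y_{k,s}-S_kp^*)/\|v\|_\infty .$$
The summands are independent and centered, and each lies in an interval of length $2$. Hoeffding's (1963) maximal inequality gives $\Pr(\max_{n\le x}|Z_n|\ge z)\le2e^{-z^2/(2x)}$ for $x,z>0$.

Let $u=\frac\alpha2\log t$. If round $t$ is bad, then one of these at most $K$ walks has $|Z_n|\ge\sqrt{2un}$ for some $1\le n\le t$. Cover $[1,t]$ by $\lceil u\log t\rceil$ intervals of the form $[xe^{-1/u},x]$. For one walk and one interval, the probability is at most $2\exp(-ue^{-1/u})\le2e^{1-u}$. Hence
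$$\Pr(t\text{ is bad})\le2eK\left(1+\tfrac\alpha2\log^2t\right)t^{-\alpha/2}.$$
Summing over $t$ proves the last two claims.

For the first, $\log t\le2u$ and $(1+2u^2)e^{-u/3}\le11$, so the probability is at most $60Ke^{-2u/3}\le60Kt^{-1/3}$. Thus $B_T\le90KT^{2/3}$. Finally, $T^{2/3}\le f(T)$ for $T\ge3$, and $B_T=0$ for $T\le2$. ∎

The rest of the analysis is deterministic. In round $t>N$, define
$$r_k=W_k\sqrt{\frac{\alpha\log t}{n_k}},\qquad \rho=\max_{k\in\mathcal V(t)}r_k,\qquad \varepsilon_t=\left(\frac{W^2\alpha\log t}{t}\right)^{1/3},$$
with $\rho=0$ if $\mathcal V(t)$ is empty. We call $r_k$ the *radius* of $k$.

**Lemma 2.** *In a good round, $\mathcal P(t)\neq\emptyset$, and for each $k\in\mathcal A(t)$ there is a simple path in $(\mathcal P(t),\mathcal N(t))$ whose weight $w$ satisfies*
$$\delta_k\le2w\rho\le2d\rho.\tag{3}$$

*Proof.* Every decided pair has the correct sign, so $p^*\in\mathcal D(t)$ and $\mathcal P(t)\ne\emptyset$. A pair $\{i,j\}\in\mathcal N(t)$ is undecided, because $(\ell_i-\ell_j)^\top p$ vanishes at some $p\in\mathcal D(t)$. Such a pair therefore satisfies
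$$|\delta_i-\delta_j|\le2c_{i,j}\le2|V_{i,j}|\rho .$$

Let $i\in\mathcal P(t)$ have $\delta_i>0$. Move in a straight line from a point of $\mathcal C_i\cap\mathcal D(t)$ to $p^*\notin\mathcal C_i$, and let $q$ be the last point in $\mathcal C_i$. By (a), the inequality of some neighbor $j$ is tight at $q$ and violated at $p^*$. By convexity, $q\in\mathcal D(t)$. So $\{i,j\}\in\mathcal N(t)$, $j\in\mathcal P(t)$ and $\delta_j<\delta_i$.

Repeating this step gives a simple path ending at an action with gap zero. Summing the gap differences along it proves (3) for $k\in\mathcal P(t)$. Fact (b) extends it to the other candidates. ∎

We now use the rule by which CBP chooses its action. In a good round, $I_t$ has the largest radius in $\mathcal S(t)$. An observer $k\in\mathcal V(t)$ outside $\mathcal S(t)$ has $n_k>W_k^{2/3}f(t)$, which gives $r_k\le\varepsilon_t$. Therefore
$$\boxed{\ \rho\le\max(r_{I_t},\varepsilon_t).\ }\tag{4}$$
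If all pairs in $\mathcal N(t)$ are locally observable, then $\mathcal V(t)\subseteq\mathcal A(t)=\mathcal S(t)$, and the threshold is not needed:
$$\mathcal N(t)\subseteq\mathcal L\quad\Longrightarrow\quad I_t\in\mathcal A(t)\ \text{ and }\ \rho\le r_{I_t}.\tag{5}$$
Note also that, for any $m\ge0$, at most $m$ rounds $t>N$ have $I_t=k$ and $n_k\le m$.

*Proof of Theorem 1.* Give each action with $\delta_k>0$ the quota
$$m_k=\max\left\{4W_k^2d^2\alpha\log T/\delta_k^2,\ W_k^{2/3}f(T)\right\}.$$
The bad rounds, the first $N$ rounds and the plays with $n_k\le m_k$ account for the first three terms of (1).

Consider a good round $t\le T$ in which $I_t=k$, $\delta_k>0$ and $n_k>m_k$. The second part of the quota gives $k\notin\mathcal R(t)$, so $k$ is a candidate. By (3) and (4), $\delta_k\le2d\max(r_k,\varepsilon_t)$. The first part of the quota gives $2dr_k<\delta_k$. Hence $\delta_k\le2d\varepsilon_t$. Since $\sum_{t\le T}t^{-1/3}\le\frac32T^{2/3}$, these rounds cost at most $3dW^{2/3}f(T)$ in total. This proves (1).

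To obtain (2), bound each maximum by a sum. The terms $\delta_kW_k^{2/3}f(T)$ vanish for $k\notin\mathcal V$, and those with $k\in N^+$ total at most $\Lambda NW^{2/3}f(T)$. By Lemma 1, we may take
$$\bar d=\tfrac12\left(3d+\Lambda N+90\Lambda KW^{-2/3}\right).\qquad∎$$

*Remark 1.* The proof applies (3) only to the action played. So in (1) one may replace $d$ by $d_k$ in the $k$th summand, and by $\max_kd_k$ in the last term, whenever $\delta_k\le2d_k\rho$ holds for candidates in good rounds. For example, $d_k$ can be the worst-case weight of a lightest path to an optimal action in $(\mathcal P(t),\mathcal N(t))$, extended to the other candidates through (b).

**Corollary 1.** *In a locally observable game,*
$$\mathbb E[R_T]\le\Lambda B_T+\sum_k\delta_k+\sum_{k:\delta_k>0}4W_k^2\frac{d^2}{\delta_k}\alpha\log T.$$
*For $\alpha>2$ this is $O(\log T)$.*

*Proof.* By (3) and (5), an action $k$ played in a good round has $\delta_k\le2dr_k$. If $\delta_k>0$, this gives $n_k\le4W_k^2d^2\alpha\log T/\delta_k^2$. ∎

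**Corollary 2.** *For each globally observable game and each $\alpha>1$, there is a constant $c$ such that $\mathbb E[R_T]\le cT^{2/3}\log^{1/3}T$ for all $p^*$ and all $T\ge2$.*

*Proof.* The plays of $k$ within its quota also cost at most $\delta_kT$. The smaller of $\delta_kT$ and $4W_k^2d^2\alpha\log T/\delta_k$ is at most $2dW\sqrt{\alpha T\log T}$. Use this in (1) and apply Lemma 1. ∎

We turn to adaptivity. A set of actions is a *point-local game* if their cells have a common point. Let $b$ be the largest size of such a set. Let $d_{pmax}>0$ be the largest weight of a simple path whose vertices form such a set.

**Theorem 2.** *Let $G$ be globally observable and let $\alpha>1$. Suppose that the closure of $\Delta'\subseteq\Delta_M$ is disjoint from $\mathcal C_i\cap\mathcal C_j$ for every $\{i,j\}\in\mathcal N\setminus\mathcal L$. Then there is a constant $c$ such that, for all $p^*\in\Delta'$ and all $T\ge2$, CBP satisfies*
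$$\mathbb E[R_T]\le c\,d_{pmax}\sqrt{bT\log T}.$$

*Proof.* If the cells of a nonempty set of actions have no common point in $\overline{\Delta'}$, then their largest gap is a positive continuous function on this compact set. There are finitely many sets of actions, so some $\gamma\in(0,2d]$ is a lower bound for all these functions.

Fix $p^*\in\Delta'$ and let $Q=\{k:\delta_k<\gamma\}$. By the choice of $\gamma$, the cells of $Q$ share a point of $\overline{\Delta'}$. So $Q$ is a point-local game and contains no pair from $\mathcal N\setminus\mathcal L$.

Give every action the quota $m=(2d/\gamma)^3W^2\alpha\log T$. Consider a good round $t\le T$ with $I_t=k$ and $n_k>m$, and put
$$x=W^2\alpha\log T/n_k<(\gamma/2d)^3\le1 .$$
Then $r_k\le x^{1/2}\le x^{1/3}$. Since $n_k\le t$, also $\varepsilon_t\le x^{1/3}$. By (4), $2d\rho<\gamma$, so (3) gives $\mathcal A(t)\subseteq Q$.

It follows that $\mathcal N(t)\subseteq\mathcal L$, and that the paths of Lemma 2 lie in $Q$. By (5) and (3),
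$$k\in Q\qquad\text{and}\qquad\delta_k\le2d_{pmax}W\sqrt{\alpha\log T/n_k}.\tag{6}$$

Let $T_k$ be the number of such rounds in which $k$ is played. In the last of them $n_k\ge T_k$, so $\delta_kT_k\le2d_{pmax}W\sqrt{\alpha T_k\log T}$. By Cauchy–Schwarz, $\sum_{k\in Q}\sqrt{T_k}\le\sqrt{bT}$. Adding the first $N$ rounds, the plays within quota and the bad rounds gives
$$\mathbb E[R_T]\le2d_{pmax}W\sqrt{\alpha bT\log T}+\Lambda N(1+m)+\Lambda B_T.\tag{7}$$
Here $m=O(\log T)$ and $B_T=O(\sqrt T)$, uniformly over $p^*\in\Delta'$. ∎

*Remark 2.* For $\delta_k>0$, inequality (6) also gives $\delta_kT_k\le4d_{pmax}^2W^2\alpha\log T/\delta_k$. Take $\Delta'=\{p^*\}$ and $\alpha>2$. Then CBP has logarithmic individual regret in any globally observable game, unless $p^*\in\mathcal C_i\cap\mathcal C_j$ for some $\{i,j\}\in\mathcal N\setminus\mathcal L$.

The choice $\Delta'=\Delta_M$ gives the minimax bound for easy games.

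**Corollary 3.** *For each locally observable game and each $\alpha>1$, there is a constant $c$ such that $\mathbb E[R_T]\le c\sqrt{T\log T}$ for all $p^*$ and all $T\ge2$.*

## 5. An example

Bartók et al. (2012) state the logarithmic bound of Corollary 1 for every $\alpha>1$, whereas we obtain it for $\alpha>2$. This section shows that some restriction is necessary. It is not used in the proofs above.

The earlier analysis bounds the failure probability of a pair by $2|V_{i,j}|t^{1-2\alpha}$ (see also Heuillet et al., 2024). Hoeffding's inequality and a union bound give this when the entries of each observer vector $v$ lie in an interval of length $\|v\|_\infty$. In that case $B_T\le2K(1+\frac1{2\alpha-2})$, which is the original constant term, and no peeling is needed. In general, the interval can be twice as long.

Consider the locally observable game of apple tasting,
$$L=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad H=\begin{pmatrix}\mathsf a&\mathsf a\\\mathsf b&\mathsf c\end{pmatrix},$$
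with $v_{1,2,1}=0$ and $v_{1,2,2}=(1,-1)^\top$. Take $\alpha=1.2$ and $p^*=(0.55,0.45)$, so that action $2$ is optimal and $\delta_1=0.1$.

Let $m=\lceil\alpha\log T\rceil$. The first $m$ entries in the observation sequence of action $2$ all show $\mathsf c$ with probability $0.45^m\ge0.45\,T^{-0.96}$. On this event, any round $t\le T$ with $n_2=m$ has $\tilde\delta_{1,2}=-1$ and $c_{1,2}\le1$, so $\mathcal S(t)=\{1\}$. Action $2$ is then played at most $m$ times, and
$$\mathbb E[R_T]\ge0.045\,(T-m)\,T^{-0.96}=\Omega(T^{0.04}).$$
The regret is therefore not logarithmic for this value of $\alpha$. Theorems 1 and 2 hold for all $\alpha>1$ because their leading terms absorb the $O(\sqrt T)$ bad rounds allowed by Lemma 1.
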